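\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of the Berry-Ess\'een bound for drift
estimation of the fractional Ornstein-Uhlenbeck process of the second kind}}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Balde, Belfadli and Es-Sebaiy showed that the least squares drift estimator of
the fractional Ornstein-Uhlenbeck process of the second kind, observed on
$[0,T]$, is asymptotically normal at the rate $1/\sqrt T$ in Kolmogorov
distance, for every Hurst parameter $H\in(\frac12,1)$. We give a short proof
in which the only normal approximation result is the classical Berry-Ess\'een
theorem for independent summands. It is applied once, to the numerator of the
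estimation error. The denominator is an affine function of the numerator, up
to a remainder for which Markov's inequality suffices.
\end{abstract}

\section{Introduction}

Let $B^H$ be a fractional Brownian motion with Hurst parameter
$H\in(\frac12,1)$. Put $a_t=He^{t/H}$ and $Y_t=\int_0^te^{-s}dB^H_{a_s}$. The
fractional Ornstein-Uhlenbeck process of the second kind \cite{KS} solves
\begin{equation}\label{model}
dX_t=-\alpha X_t\,dt+dY_t,\qquad X_0=0.
\end{equation}
The least squares estimator (LSE) of the unknown parameter $\alpha>0$, in the
form introduced by Hu and Nualart \cite{HN}, is
\begin{equation}\label{lse}
\widetilde\alpha_T=\alpha-\frac{N_T}{S_T},\qquad
N_T:=\int_0^TX_t\,dY_t,\qquad S_T:=\int_0^TX_t^2\,dt,
\end{equation}
where $N_T$ is a Skorohod integral.

Its consistency and asymptotic normality are due to Azmoodeh and Morlanes
\cite{AM}. To state the rate, let $Z$ be standard normal and write
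$d(U):=\sup_{z\in\R}|P(U\le z)-P(Z\le z)|$. Balde, Belfadli and Es-Sebaiy
\cite{BBE} proved that, for large $T$,
\begin{equation}\label{goal}
d\Big(\frac{\sqrt T}{\sigma}(\alpha-\widetilde\alpha_T)\Big)\le\frac C{\sqrt T},
\end{equation}
with $C$ depending only on $\alpha$ and $H$. Here, $\beta$ being the Beta
function,
\begin{equation}\label{sigma}
\sigma=\sigma_{\alpha,H}:=\frac{\alpha}{H\beta(H\alpha+1-H,2H-1)}
\Big(2\int_{(0,\infty)^3}F(y)\,dy\Big)^{1/2},
\end{equation}
\[
F(y):=e^{-\alpha|y_1-y_3|}e^{-\alpha y_2}e^{(1-\frac1H)(y_1+y_2+y_3)}
\big|e^{-y_2/H}-e^{-y_3/H}\big|^{2H-2}\big|1-e^{-y_1/H}\big|^{2H-2}.
\]
The purpose of this note is to give a simpler proof of \eqref{goal}.

The existing arguments rest on the Malliavin-Stein method. The proof in
\cite{BBE} applies a theorem of Kim and Park \cite{KP} on ratios of double
Wiener integrals. It needs five estimates of norms, inner products and
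contractions, one of them imported from \cite{AV}, and it computes a variance
by dividing $[0,T]^4$ into $24$ simplices. Gaussian noises with stationary
increments were treated later in \cite{BBE2}, and general bounds for ratios
were obtained in \cite{EA,E}. These general bounds write the numerator as a
multiple of the centered denominator plus a remainder. For \eqref{lse} that
remainder has order $T^{-1/2}$ after normalization, too large to be discarded.
It is therefore kept in a family of chaos variables indexed by $z$, to which a
quantitative fourth moment theorem is applied uniformly. For the corresponding
problem with Brownian noise see \cite{Bi}, and for the process of the first
kind, driven by $B^H$ itself, see \cite{CKL,CG}.

Our proof makes two uses of the identity
\begin{equation}\label{key}
N_T=\alpha(S_T-ES_T)+\tfrac12(X_T^2-EX_T^2).
\end{equation}
First, it shows that $N_T$ is the centered squared norm of $X$ in
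$L^2(\alpha\,dt+\frac12\delta_T)$. Thus $N_T$ is a sum of independent
variables, and the classical Berry-Ess\'een theorem applies. Second, we solve
it for the \emph{denominator} $S_T$. The remainder then has order $T^{-1}$
after normalization, and Markov's inequality removes it. No Stein equation,
contraction, higher cumulant or fourth moment theorem is needed, and no
estimate is borrowed from the papers above.

The ingredients have precedents. Identity \eqref{key} is a form of It\^o's
formula for $X^2$; compare \cite[Lemma 3.1]{HN} and the kernel decomposition
in \cite{BBE}. Diagonalizing a Gaussian quadratic form is a classical device.
Proposition \ref{ratio} is a variant of a lemma of Michel and Pfanzagl
\cite[Lemma 1]{MP}, modified so that the denominator may contain a multiple of
the numerator. The variables $y_i$ in Lemma \ref{moments} are those of
\cite{BBE}.

Section 2 describes the noise and gives the two probabilistic tools. Section 3
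proves \eqref{key} and then \eqref{goal}.

\section{Preliminaries}

Below, $C$ stands for finite constants that depend at most on $\alpha$ and $H$.

The increments of $B^H$ have covariance density $H(2H-1)|x-y|^{2H-2}$.
Substituting $x=a_u$, $y=a_v$ shows, as in \cite{KS}, that those of $Y$ have
covariance density
\[
H(2H-1)e^{-u-v}|a_u-a_v|^{2H-2}a_u'a_v'=r(u-v),\qquad
r(w):=c_H\Big|2\sinh\frac w{2H}\Big|^{2H-2},
\]
where $c_H:=H^{2H-1}(2H-1)$. Equivalently,
\begin{equation}\label{r}
r(u-v)=c_H\,e^{(1-\frac1H)(u+v)}\big|e^{-u/H}-e^{-v/H}\big|^{2H-2}.
\end{equation}
The function $r$ is positive and even. Since $-1<2H-2<0$, it is integrable
near $0$ and decays exponentially. Hence
\begin{equation}\label{int}
\kappa:=\int_\R(1+|w|)\,r(w)\,dw<\infty.
\end{equation}

Let $I_1$ and $I_2$ be the single and double Wiener integrals with respect to
$Y$. We need only their basic properties \cite[Chapter 2]{NP}. For
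$\varphi,\psi\in L^2([0,T])$ and symmetric $h\in L^2([0,T]^2)$,
\begin{gather}
E[I_1(\varphi)I_1(\psi)]=\int_{[0,T]^2}\varphi(u)\psi(v)r(u-v)\,du\,dv,
\label{iso1}\\
E[I_2(h)^2]=2\int_{[0,T]^4}h(x_1,x_3)h(x_2,x_4)r(x_1-x_2)r(x_3-x_4)\,dx,
\label{iso2}
\end{gather}
and $I_2(\varphi\otimes\varphi)=I_1(\varphi)^2-E[I_1(\varphi)^2]$. Both maps
are continuous on these $L^2$ spaces because $r$ is integrable. For
$f\in L^2([0,T]^2)$, the Skorohod integral of $t\mapsto I_1(f(\cdot,t))$ is
$I_2$ of the symmetrization of $f$.

\begin{proposition}[Berry-Ess\'een theorem, {\cite[Section XVI.5]{Fe}}]\label{BE}
There is an absolute constant $C_0$ such that any finite or infinite sequence
of independent centered random variables $\eta_j$ with $\sum_jE\eta_j^2=1$
satisfies $d(\sum_j\eta_j)\le C_0\sum_jE|\eta_j|^3$.
\end{proposition}

The theorem is usually stated for finite sums. It extends to series because
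the normalized partial sums converge in law.

\begin{proposition}\label{ratio}
Let $\varepsilon>0$, and let $U$ and $R$ be random variables such that
$E|U|\le1$ and $V:=1+\varepsilon U+R>0$ almost surely. Then
\[
d(U/V)\le 3\,d(U)+10\,\varepsilon+E|R|/\varepsilon.
\]
\end{proposition}

\begin{proof}
We may assume $\varepsilon\le\frac14$. Let
$A:=\{|R|\le\varepsilon,\ \varepsilon|U|\le\frac14\}$. By Markov's inequality,
$P(A^c)\le E|R|/\varepsilon+4\varepsilon$. On $A$ we have
$|V-1|\le\varepsilon(1+|U|)\le\frac12$.

Fix $z\in\R$. If exactly one of the inequalities $U/V\le z$ and $U\le z$
holds, then $U$ lies between $z$ and $zV$, so $|U-z|\le|z|\,|V-1|$. On $A$
this gives $|U-z|\le|z|/2$, hence $|U|\le2|z|$, and hence
\[
U\in J:=\big\{u:\ |u-z|\le\min\big(|z|/2,\ \varepsilon|z|(1+2|z|)\big)\big\}.
\]
Since $J$ is a deterministic interval on which $|u|\ge|z|/2$,
\[
P(U\in J)\le2d(U)+P(Z\in J)
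\le2d(U)+\frac{2\varepsilon|z|(1+2|z|)}{\sqrt{2\pi}}\,e^{-z^2/8}
\le2d(U)+6\varepsilon.
\]
The result follows from $|P(U/V\le z)-P(Z\le z)|\le d(U)+P(U\in J)+P(A^c)$.
\end{proof}

\section{Berry-Ess\'een bound for the LSE}

The solution of \eqref{model} is the continuous Gaussian process
$X_t=I_1(\varphi_t)$, where
$\varphi_t(u):=e^{-\alpha(t-u)}\mathbf 1_{[0,t]}(u)$. Therefore $N_T=I_2(h)$
with $h(u,v):=\frac12e^{-\alpha|u-v|}$ on $[0,T]^2$. Equip $[0,T]$ with the
measure $\mu:=\alpha\,dt+\frac12\delta_T$, where $\delta_T$ is the unit mass
at $T$. For $u,v\in[0,T]$,
\[
\int\varphi_t(u)\varphi_t(v)\,\mu(dt)
=\alpha\int_{u\vee v}^Te^{-\alpha(2t-u-v)}dt+\tfrac12e^{-\alpha(2T-u-v)}
=h(u,v).
\]
Applying the continuous linear map $I_2$ gives
\begin{equation}\label{norm}
N_T=\int(X_t^2-EX_t^2)\,\mu(dt),
\end{equation}
which is \eqref{key}.

Set $\tau_T:=(EN_T^2)^{1/2}$ and
\begin{equation}\label{rho}
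\begin{split}
\rho&:=\int_{(0,\infty)^2}e^{-\alpha(u+v)}r(u-v)\,du\,dv\\
&\phantom{:}=\frac1\alpha\int_0^\infty e^{-\alpha w}r(w)\,dw
=\frac{c_HH}{\alpha}\,\beta(H\alpha+1-H,2H-1).
\end{split}
\end{equation}
The last equality comes from \eqref{r} and the substitution $x=e^{-w/H}$.

The first lemma identifies the constants, and the second is the normal
approximation of the numerator.

\begin{lemma}\label{moments}
The constant $\sigma$ is finite. For all $T>0$ we have $0<EX_T^2\le\rho$,
$\tau_T>0$ and
\[
|ES_T-\rho T|\le C,\qquad|\tau_T^2-\sigma^2\rho^2T|\le C.
\]
\end{lemma}

\begin{proof}
By \eqref{iso1}, $EX_t^2$ is the first integral in \eqref{rho} restricted to
$(0,t)^2$, so it is positive. Outside this square $u\ge t$ or $v\ge t$, whence
$0\le\rho-EX_t^2\le2\kappa e^{-\alpha t}/\alpha$. Integrating over
$t\in[0,T]$ gives the estimate for $ES_T$.

By \eqref{iso2},
\[
\tau_T^2=\frac12\int_{[0,T]^4}e^{-\alpha|x_1-x_3|}e^{-\alpha|x_2-x_4|}
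r(x_1-x_2)r(x_3-x_4)\,dx>0.
\]
The integrand is invariant under the permutations $(12)(34)$, $(13)(24)$ and
$(14)(23)$. We may thus restrict to the region where $x_4$ is the largest
coordinate and multiply by $4$. There put $y=(x_4-x_3,\,x_4-x_2,\,x_4-x_1)$
and $y^*=\max_iy_i$. By \eqref{r} the integrand equals
\[
e^{-\alpha|y_1-y_3|}e^{-\alpha y_2}\,r(y_2-y_3)\,r(y_1)=c_H^2F(y),
\]
and $x_4$ is subject only to $y^*\le x_4\le T$. Consequently
\[
\tau_T^2=2c_H^2\int_{(0,\infty)^3}(T-y^*)_+F(y)\,dy,
\qquad\text{while}\qquad
\sigma^2\rho^2=2c_H^2\int_{(0,\infty)^3}F(y)\,dy
\]
by \eqref{sigma} and \eqref{rho}. As $0\le T-(T-y^*)_+\le y^*$, it remains to
check that $(1+y^*)F(y)$ is integrable. Since $y^*\le y_1+y_2+|y_2-y_3|$,
\[
c_H^2(1+y^*)F(y)\le(1+y_1)r(y_1)\cdot(1+y_2)e^{-\alpha y_2}
\cdot(1+|y_2-y_3|)r(y_2-y_3).
\]
Integrating first in $y_3$ and using \eqref{int}, we see that the right side
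has integral at most $\kappa^2(\alpha^{-1}+\alpha^{-2})$.
\end{proof}

\begin{lemma}\label{numerator}
For all $T>0$, $d(N_T/\tau_T)\le C/\tau_T$.
\end{lemma}

\begin{proof}
Let $K(s,t):=E[X_sX_t]$. By \eqref{iso1}, Lemma \ref{moments} and the
Cauchy-Schwarz inequality, $0\le K\le\rho$. The integral of $\varphi_t(u)$ in
either variable is at most $1/\alpha$, so \eqref{iso1} also gives
$\int_0^TK(s,t)\,dt\le\kappa/\alpha^2$. Hence
\begin{equation}\label{row}
\sup_{s\le T}\int K(s,t)\,\mu(dt)\le\Lambda:=\frac\kappa\alpha+\frac\rho2.
\end{equation}
The kernel $K$ defines a compact, nonnegative, self-adjoint operator on
$L^2(\mu)$. Take an orthonormal basis of eigenfunctions $e_j$, with
eigenvalues $\lambda_j\ge0$. If $\lambda_j>0$, the equation
$\lambda_je_j(s)=\int K(s,t)e_j(t)\,\mu(dt)$ shows that $e_j$ is bounded.
Taking the supremum norm in it and using \eqref{row} yields
$\lambda_j\le\Lambda$.

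The coordinates $\int X_te_j(t)\,\mu(dt)$ are centered, jointly Gaussian and
uncorrelated, with variances $\lambda_j$. So \eqref{norm} and Parseval's
identity give
\[
N_T=\sum_{j:\,\lambda_j>0}\lambda_j(\xi_j^2-1),\qquad
\tau_T^2=2\sum_j\lambda_j^2,
\]
with independent standard normal variables $\xi_j$. By Proposition \ref{BE},
\[
d(N_T/\tau_T)\le\frac C{\tau_T^3}\sum_j\lambda_j^3\le\frac{C\Lambda}{2\tau_T}.
\qedhere
\]
\end{proof}

We can now prove the theorem of \cite{BBE}.

\begin{theorem}
Let $H\in(\frac12,1)$ and $\alpha>0$, and let $\sigma_{\alpha,H}$ be as in
\eqref{sigma}. There is a finite constant $C$, depending only on $\alpha$ and
$H$, such that for every $T>0$,
\[
\sup_{z\in\R}\Big|P\Big(\frac{\sqrt T}{\sigma_{\alpha,H}}
(\alpha-\widetilde\alpha_T)\le z\Big)-P(Z\le z)\Big|\le\frac C{\sqrt T}.
\]
\end{theorem}

\begin{proof}
The left side is at most $1$, so it suffices to consider large $T$. Put
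$b_T:=\tau_T\sqrt T/\sigma$. Lemma \ref{moments} gives
$|\tau_T-\sigma\rho\sqrt T|\le C/\sqrt T$, that is, $|b_T-\rho T|\le C$. By
\eqref{lse},
\[
\frac{\sqrt T}\sigma(\alpha-\widetilde\alpha_T)=\frac UV,\qquad
U:=\frac{N_T}{\tau_T},\quad V:=\frac{S_T}{b_T}.
\]
Here $EU^2=1$. Also $V>0$ almost surely, because $X$ is continuous and
$X_T\ne0$ almost surely. Solving \eqref{key} for $S_T$, we find
$V=1+\varepsilon U+R$ with
\[
\varepsilon:=\frac\sigma{\alpha\sqrt T},\qquad
R:=\frac1{b_T}\Big(ES_T-b_T-\frac{X_T^2-EX_T^2}{2\alpha}\Big).
\]
By Lemma \ref{moments}, $E|R|\le C/T$. By Lemma \ref{numerator},
$d(U)\le C/\sqrt T$. Each of the three terms in Proposition \ref{ratio} is
therefore at most $C/\sqrt T$.
\end{proof}

\end{document}
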